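# Coherent sampling from couplings and dual chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The qsample of a distribution $\pi$ is the quantum state with amplitudes $\sqrt{\pi(x)}$. We show that every Markovian coupling of a finite reversible chain prepares the qsample of the stationary distribution, with fidelity $1-\varepsilon$, in $O(t_c\log(1/\varepsilon))$ steps. Here $t_c$ is the coupling time, and a step is one coherent use of the transition matrix or of a conditional kernel of the coupling. The previous bound of this kind, due to Temme and Wocjan, needs a complete positivity property that some couplings lack, and has $\log(1/(\varepsilon\pi_{\min}))$ in place of $\log(1/\varepsilon)$.

Our construction is a quantum version of Fill's perfect rejection sampler. For a reversible, stochastically monotone chain with minimum and maximum states it returns the qsample exactly, in an expected $O(t_{\rm mix})$ steps. For spin systems satisfying a Dobrushin–Shlosman condition with bounded blocks it gives local circuits of logarithmic depth. At constant accuracy, neither the order $t_c$ nor the logarithmic depth can be improved in general.

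## 1 Introduction

### 1.1 Qsamples of Markov chains

Let $P$ be an ergodic Markov transition matrix on a finite state space $\mathcal S$, with stationary distribution $\pi$ and time reversal $\tilde P(x,y):=\pi(y)P(y,x)/\pi(x)$. The *qsample* of $\pi$ is the unit vector
$$|\pi\rangle:=\sum_{x\in\mathcal S}\sqrt{\pi(x)}\,|x\rangle .$$
The *fidelity* of a density matrix $\rho$ is $\langle\pi|\rho|\pi\rangle$. Throughout, $0<\varepsilon\le1/2$.

Qsamples are the input of quantum walk algorithms for search and for Monte Carlo estimation [21, 20]. They are harder to produce than ordinary samples, because a chain run in superposition stays entangled with its own path. Aharonov and Ta-Shma [1] observed that an efficient qsampler for all rapidly mixing chains would solve graph isomorphism. We use the access model that is customary for quantum walks.

**Definition 1.1.** Let $K$ be a probability transition matrix between two finite sets. A *coherent step* for $K$ is a unitary $\sum_i|i\rangle\langle i|\otimes U_i$ on a control register and a target register, where $U_i$ maps a fixed blank state to $\sum_j\sqrt{K(i,j)}\,|j\rangle$. One use of this unitary or of its inverse counts as one step.

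Nothing else is assumed about $U_i$, and it is arbitrary when row $i$ is conditioned on an impossible event. If the nonzero entries of each row can be listed in polynomial time, a coherent step can be approximated to exponential accuracy by a circuit of polynomial size (cf. [15]). Our statements of exactness refer to exact coherent steps.

For reversible $P$ with spectral gap $\gamma$, a quantum walk started at a state $o$ prepares $|\pi\rangle$ in about $(\gamma\pi(o))^{-1/2}$ steps, which is exponential in typical applications. Annealing methods [1, 23, 24, 8] avoid this cost by assuming a slowly varying sequence of rapidly mixing chains that leads to $P$.

The closest earlier work is that of Temme and Wocjan [22], who turn a coupling of a single chain into a linear map on density matrices. Their map is a quantum channel for grand couplings and for the independent coupling. In those cases
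$$\tfrac12\,t_c\log_2\frac1{\varepsilon\,\pi_{\min}}\tag{1.1}$$
applications give fidelity $1-\varepsilon$. They also exhibit a coupling for which the map is not completely positive, and so cannot be carried out.

### 1.2 Coherent sampling algorithm

Our starting point is the source paper [25]. It explains the samplers of Fill [10] and of Fill, Machida, Murdoch, and Rosenthal [12] through the strong stationary duality of Diaconis and Fill [6]. These samplers run a path and then impute auxiliary data along it. Upon acceptance the output is independent of the imputed data, so a quantum computer can discard those data without harm. The path cannot be discarded. But it can be regenerated from the output and the imputed data, and therefore it can be erased by running the regeneration backward (cf. Bennett [3]).

Let $C((x,y),(x',y'))$ be a *Markovian coupling* for $\tilde P$, that is, a transition matrix on $\mathcal S\times\mathcal S$ with marginals $\tilde P(x,x')$ and $\tilde P(y,y')$. We assume that the two copies stay together once they meet. Define two conditional kernels $k$ and $\ell$ by
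$$C((x,y),(x',y'))=\tilde P(x,x')\,k(y'\mid x,y,x')=\tilde P(y,y')\,\ell(x'\mid x,y,y').\tag{1.2}$$
Put $\delta(n):=\max_{x,y}\mathbb P_{x,y}(X_n\ne Y_n)$, which is submultiplicative in $n$. The *coupling time* is $t_c:=\min\{n:\delta(n)\le1/4\}$.

**Algorithm 1.2.** Fix a state $o$ and an integer $n$. The following procedure uses registers $X_0,\dots,X_n$ and $Y_0,\dots,Y_n$, and returns the register $X_0$.

*Step 0.* Sample $z$ from $\tilde P^n(o,\cdot)$ by running the chain. Set $X_n=z$ and $Y_0=o$.

*Step 1.* For $i=n,\dots,1$, apply the coherent step for $P(X_i,\cdot)$ to $X_{i-1}$.

*Step 2.* For $i=1,\dots,n$, apply the coherent step for $k(\cdot\mid X_{i-1},Y_{i-1},X_i)$ to $Y_i$.

*Step 3.* For $i=n,\dots,1$, apply the inverse of the coherent step for $\ell(\cdot\mid X_{i-1},Y_{i-1},Y_i)$ to $X_i$.

Our main result, Theorem 3.1, shows that the output $\rho$ satisfies
$$\langle\pi|\rho|\pi\rangle\ \ge\ \mathbb P(X_n=Y_n)^2,\qquad\text{where }X_0\sim\pi\text{ and }Y_0=o.\tag{1.3}$$
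Thus $O(t_c\log(1/\varepsilon))$ steps suffice for every Markovian coupling, with no dependence on $\pi_{\min}$. The price is a workspace of $O(n)$ registers, whereas the channel of [22] works in place.

In Section 2 we prove a general erasure theorem. We also identify the channel of [22] with a set-valued dual, and remove $\pi_{\min}$ from (1.1) for reversible chains. In Section 3 we prove (1.3) and derive a quadratic speedup for reversible chains that couple quickly within a set of large stationary mass.

### 1.3 Monotone cases

Suppose that $\mathcal S$ is partially ordered, with minimum $\hat0$ and maximum $\hat1$, and that $\tilde P$ is stochastically monotone. By [17] there is a Markovian coupling that preserves the relation $x\le y$. Its kernel $k$ is the upward kernel of Fill's algorithm, and $\ell$ is the corresponding downward kernel. A monotone grand coupling need not exist [11].

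**Algorithm 1.3.** Execute Steps 1–3 of Algorithm 1.2 with $X_n=\hat0$ and $Y_0=\hat1$, and then measure $Y_n$. Accept the register $X_0$ if the outcome is $\hat0$.

In Section 4 we show that an accepted output is exactly $|\pi\rangle$, and that for reversible $P$ an expected $O(t_{\rm mix})$ steps suffice. In Section 5 we turn both algorithms into local circuits for spin systems.

## 2 Erasure of sample paths

### 2.1 An erasure theorem

Let $X=(X_0,\dots,X_n)$ be a Markov chain, not necessarily homogeneous, in which every $X_i$ has law $\pi$. We call a finite-valued random variable $W$ on the same probability space a *record* if it is independent of $X_0$. Consider coherent steps for three conditional laws:

- $F$ generates $(X_0,\dots,X_{n-1})$ from $X_n$;
- $G$ generates $W$ from $X$;
- $R$ generates $(X_1,\dots,X_n)$ from $(X_0,W)$.

Each may be a product of smaller coherent steps. Let $\mathcal E$ be the channel that places its input in the register $X_n$, with all other registers blank, applies $R^{-1}GF$, and keeps only $X_0$.

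Let $X'$ be a second path such that $X$ and $X'$ are independent and identically distributed given $W$. Put
$$J(z,z'):=\mathbb P(X_n=z,\,X_n'=z')=\sum_w\frac{\mathbb P(X_n=z,W=w)\,\mathbb P(X_n=z',W=w)}{\mathbb P(W=w)}.\tag{2.1}$$
Here and below $w$ ranges over values of positive probability.

**Theorem 2.1.** *Let $W$ be a record.*

(a) *The channel $\mathcal E$ fixes $|\pi\rangle\langle\pi|$.*

(b) *On a unit vector $\psi$, the output of $\mathcal E$ has fidelity at least*
$$\sum_{z,z'}\frac{J(z,z')}{\sqrt{\pi(z)\pi(z')}}\,\overline{\psi(z)}\,\psi(z').$$

(c) *Suppose that $\mathbb P(X_n=z\mid W=w)=1$. If the input is $|z\rangle$ and $W$ is measured, then the outcome $w$ has probability $\mathbb P(W=w)/\pi(z)$, and it leaves $X_0$ exactly in the state $|\pi\rangle$.*

*Proof.* Write $\mathbf x$ for a path. The operator $GF$ takes the input $|z\rangle$ to
$$\Psi_z:=\sum_{\mathbf x,w}\sqrt{\mathbb P(X=\mathbf x,\,W=w\mid X_n=z)}\;|\mathbf x,w\rangle .$$
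Let $\Phi_w:=R\,(|\pi\rangle|\text{blank}\rangle|w\rangle)$. Since $W$ is a record, $\pi$ is also the law of $X_0$ given $W=w$. Therefore
$$\Phi_w=\sum_{\mathbf x}\sqrt{\mathbb P(X=\mathbf x\mid W=w)}\;|\mathbf x,w\rangle .$$
The two families combine to the same vector:
$$\sum_z\sqrt{\pi(z)}\,\Psi_z=\sum_{\mathbf x,w}\sqrt{\mathbb P(X=\mathbf x,W=w)}\;|\mathbf x,w\rangle=\sum_w\sqrt{\mathbb P(W=w)}\,\Phi_w .$$
Applying $R^{-1}$ gives (a).

The vectors $\Phi_w$ are orthonormal, and $R^{-1}$ maps each of them to a vector whose register $X_0$ is $|\pi\rangle$. Hence the fidelity on input $\psi$ is at least $\sum_w\big|\sum_z\psi(z)\langle\Phi_w,\Psi_z\rangle\big|^2$. Summing over the paths that end at $z$, we find
$$\langle\Phi_w,\Psi_z\rangle=\frac{\mathbb P(X_n=z,\,W=w)}{\sqrt{\pi(z)\,\mathbb P(W=w)}} .$$
Now (b) follows from (2.1).

Under the hypothesis of (c), every path in the support of $\Phi_w$ ends at $z$. So the component of $\Psi_z$ with $W=w$ equals $\sqrt{\mathbb P(W=w)/\pi(z)}\;\Phi_w$. Since $R^{-1}$ does not change $W$, this proves (c). □

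Two applications of $\mathcal E$ handle an arbitrary input. Write $\mathrm{tv}(n):=\max_z\|P^n(z,\cdot)-\pi\|_{\rm TV}$.

**Corollary 2.2.** *Suppose that $X$ has transition matrix $\tilde P$, and put $\theta:=2\,[\,\mathbb P(X_n\ne X_n')+\mathrm{tv}(n)\,]$. Then every density matrix $\rho$ satisfies*
$$1-\langle\pi|\mathcal E^2(\rho)|\pi\rangle\le\theta\,\big(1-\langle\pi|\rho|\pi\rangle\big).$$

*Proof.* Let $Q:=I-|\pi\rangle\langle\pi|$ and $e(z):=\mathbb P(X_n'\ne z\mid X_n=z)$, and write $\psi=f\sqrt\pi$. The matrix $J$ is symmetric with marginals $\pi$. So Theorem 2.1(b) gives, for the adjoint $\mathcal E^*$,
$$\langle\psi|\mathcal E^*(Q)|\psi\rangle\le\frac12\sum_{z\ne z'}J(z,z')\,|f(z)-f(z')|^2\le2\sum_z|\psi(z)|^2e(z).$$
That is, $\mathcal E^*(Q)\le2\operatorname{diag}(e)$.

The unitary $R$ is controlled by $X_0$, the vectors $\Psi_z$ have disjoint supports, and the law of $X_0$ given $X_n=z$ is $P^n(z,\cdot)$. Hence $\mathcal E^*(\operatorname{diag}e)=\operatorname{diag}(P^ne)$. Since $0\le e\le1$, we also have $P^ne\le\mathbb P(X_n\ne X_n')+\mathrm{tv}(n)$.

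Thus $H:=\mathcal E^{*2}(Q)$ satisfies $0\le H\le\theta I$. By Theorem 2.1(a) we have $\langle\pi|H|\pi\rangle=0$, so $H|\pi\rangle=0$ and $H\le\theta Q$. □

### 2.2 Set-valued duals

Let $\xi$ be a transition rule for $\tilde P$, that is, a random map with $\mathbb P(\xi(x)=y)=\tilde P(x,y)$. Take independent copies $\xi_1,\dots,\xi_n$, independent of $X_0$, and set $X_i=\xi_i(X_{i-1})$. Then $W=(\xi_1,\dots,\xi_n)$ is a record.

The path is a function of $(X_0,W)$, so $R^{-1}$ erases it completely. It follows that $\mathcal E=\mathcal T^n$, where the channel $\mathcal T$ has one Kraus operator for each map $g$:
$$T_g=\sqrt{\mathbb P(\xi=g)}\,\sum_x\sqrt{\frac{\pi(x)}{\pi(g(x))}}\;|x\rangle\langle g(x)| .$$
This is the channel that Temme and Wocjan attach to a grand coupling (equation (54) of [22]).

Let $\pi_A$ denote $\pi$ conditioned on a nonempty set $A$. If $g^{-1}(A)$ is empty then $T_g|\pi_A\rangle=0$, and otherwise
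$$T_g|\pi_A\rangle=\sqrt{\mathbb P(\xi=g)\,\frac{\pi(g^{-1}(A))}{\pi(A)}}\;|\pi_{g^{-1}(A)}\rangle .$$
So if we start from a basis state and observe the maps, the state is always the qsample of $\pi$ on a set. That set moves from $A$ to $B$ with probability $\mathbb P(\xi^{-1}(A)=B)\,\pi(B)/\pi(A)$. This is the set-valued dual of Section 4.2 of [25], and at its absorption in $\mathcal S$ the state is exactly $|\pi\rangle$.

**Corollary 2.3.** *Let $P$ be reversible, and let $\delta$ and $t_c$ refer to the coupling induced by $\xi$. For every initial state, $2n$ applications of $\mathcal T$ give fidelity at least $1-4\delta(n)$. Hence (1.1) may be replaced by $2t_c\lceil\log_4(4/\varepsilon)\rceil$.*

*Proof.* Given $W$, the paths $X$ and $X'$ use the same maps from independent starting states. So $\mathbb P(X_n\ne X_n')\le\delta(n)$. Since $P=\tilde P$, the coupling inequality gives $\mathrm{tv}(n)\le\delta(n)$. Now apply Corollary 2.2. □

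## 3 Markovian couplings

### 3.1 Sample path construction

A coupling of pairs need not come from a transition rule. For instance, any two of the uniform laws on $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ can be coupled to agree with probability $1/2$. In a coupling of all three, the three events of agreement are disjoint. For a general coupling we therefore take the path of the second copy as the record.

**Theorem 3.1.** *Let $(X,Y)$ be a Markovian coupling for $\tilde P$, started from $X_0\sim\pi$ and $Y_0=o$. Algorithm 1.2 uses $n$ steps for each of $\tilde P$, $P$, $k$ and $\ell$. Its output $\rho$ satisfies*
$$\langle\pi|\rho|\pi\rangle\ \ge\ \frac{\mathbb P(X_n=Y_n\in A)^2}{\pi(A)}\qquad\text{for every nonempty }A\subseteq\mathcal S.\tag{3.1}$$
*In particular, $4t_c\lceil\log_4(2/\varepsilon)\rceil$ steps give fidelity at least $1-\varepsilon$.*

*Proof.* By (1.2), the probability of a pair of paths with $y_0=o$ has the two expressions
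$$\pi(x_n)\prod_{i=1}^nP(x_i,x_{i-1})\prod_{i=1}^nk(y_i\mid x_{i-1},y_{i-1},x_i)
=\pi(x_0)\prod_{i=1}^n\tilde P(y_{i-1},y_i)\prod_{i=1}^n\ell(x_i\mid x_{i-1},y_{i-1},y_i).\tag{3.2}$$
Summing the right side over $x_n,\dots,x_1$ shows that $W:=(Y_1,\dots,Y_n)$ is independent of $X_0$. The left side shows that Steps 1 and 2 are the operators $F$ and $G$ of Section 2.1. The right side shows that Step 3 is $R^{-1}$.

Suppose that Step 0 returns $z$. By Theorem 2.1(b) the fidelity is at least $J(z,z)/\pi(z)$. In (2.1) keep only the paths $w$ that end at $z$, and apply the Cauchy–Schwarz inequality:
$$J(z,z)\ge\sum_{w:\,y_n=z}\frac{\mathbb P(X_n=z,W=w)^2}{\mathbb P(W=w)}\ge\frac{\mathbb P(X_n=Y_n=z)^2}{\mathbb P(Y_n=z)} .$$
Step 0 returns $z$ with probability $\tilde P^n(o,z)=\mathbb P(Y_n=z)$, which cancels the denominator. Therefore
$$\langle\pi|\rho|\pi\rangle\ge\sum_{z\in A}\frac{\mathbb P(X_n=Y_n=z)^2}{\pi(z)} .$$
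A second use of the Cauchy–Schwarz inequality gives (3.1).

Finally, take $A=\mathcal S$ and $n=t_c\lceil\log_4(2/\varepsilon)\rceil$. Then $\delta(n)\le\varepsilon/2$, so the fidelity is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. □

The proof of (3.1) uses neither homogeneity nor ergodicity. Each time $i$ may have its own transition matrix preserving $\pi$, and its own coupling.

Corollary 2.2 applies here as well, with $\mathbb P(X_n\ne X_n')\le2\delta(n)$. Thus for reversible $P$, Steps 1–3 form a channel that fixes $|\pi\rangle$, and two applications multiply the infidelity of any input by at most $6\delta(n)$.

Theorem 3.1 converts the path coupling method of Bubley and Dyer [5] into a method for qsampling.

**Corollary 3.2.** *Let $P$ be reversible, and let it extend to a chain on a connected graph whose vertex set contains $\mathcal S$. Give the edges lengths at least $1$, and let $L$ be the diameter of the path metric. Suppose that for some $\kappa>0$ every edge $\{x,y\}$ has a one-step coupling with*
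$$\mathbb E\operatorname{dist}(X_1,Y_1)\le(1-\kappa)\operatorname{dist}(x,y).$$
*Then there is a coupling for which Algorithm 1.2 has fidelity at least $1-\varepsilon$ at $n=\lceil\kappa^{-1}\log(2L/\varepsilon)\rceil$.*

*Suppose also that the states are bit strings, that the probabilities are rational, and that shortest paths and the nonzero entries of the rows and edge couplings can be listed in polynomial time. Then a circuit of size polynomial in $n$ and the string length carries out the algorithm to within trace distance $\varepsilon$.*

*Proof.* Given $x\ne y$, compose the edge couplings along a shortest path from $x$ to $y$. By the triangle inequality the resulting coupling contracts the expected distance by the factor $1-\kappa$. Hence $\delta(n)\le L(1-\kappa)^n\le\varepsilon/2$, and (3.1) applies.

The matrix $k(\cdot\mid x,y,\cdot)$ is the product of the conditional matrices along the path. Under the computational hypotheses it can be listed in polynomial time, and by (1.2) so can $\ell$. It remains to approximate each of the $4n$ steps to within $\varepsilon/(4n)$. □

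### 3.2 Slowly mixing chains

The bound (3.1) is useful long before the chain has mixed. Suppose that $o$ lies in a metastable set $A$, and that a copy started from $\pi_A$ has met $Y$, and is in $A$ at time $n$, with probability at least $1/2$. Then the fidelity is at least $\pi(A)/4$, and a quantum walk can amplify it. Apers [2] amplifies in a similar way from a seed set that is listed explicitly. Here $A$ may be exponentially large.

We use three published facts.

(i) For reversible $P$, the matrix $D(x,y):=\sqrt{P(x,y)P(y,x)}$ is a block of a unitary made of two coherent steps and a swap [21]. It has the spectrum of $P$ and fixes $|\pi\rangle$.

(ii) If $h$ is a real even polynomial of degree $r$ with $|h|\le1$ on $[-1,1]$, then $h(D)$ is a block of a circuit with $O(r)$ steps [14].

(iii) If a unitary circuit followed by a measurement succeeds with probability $a>0$, then the state conditioned on success can be produced with an expected $O(a^{-1/2})$ uses of the circuit and its inverse [4].

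**Theorem 3.3.** *Let $P$ be reversible, and let its nontrivial eigenvalues have modulus at most $1-\gamma$, where $0<\gamma\le1/2$. Let $\alpha>0$ be a lower bound for the right side of (3.1) for some $A$. Given $n$, $\gamma$ and $\alpha$, fidelity $1-\varepsilon$ is attained in an expected number of steps*
$$O\Big(\alpha^{-1/2}\Big(n+\gamma^{-1/2}\log\frac1{\alpha\varepsilon}\Big)\Big).$$

*Proof.* Make Algorithm 1.2 unitary by running Step 0 coherently on separate registers and copying its endpoint to $X_n$. This does not change $\rho$.

Let $\tau_r$ be the Chebyshev polynomial of even degree $r$, and put
$$h(\lambda):=\frac{\tau_r(\lambda/(1-\gamma))}{\tau_r(1/(1-\gamma))}.$$
Then $h(1)=1$ and $|h|\le1$ on $[-1,1]$. The denominator is at least $\frac12(1+\sqrt{2\gamma})^r$. So for some $r=O(\gamma^{-1/2}\log(1/(\alpha\varepsilon)))$ we have $h^2\le\alpha\varepsilon$ on $[-1+\gamma,1-\gamma]$.

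Apply the circuit of (ii) to $X_0$. On its successful branch, the component along $|\pi\rangle$ has squared norm at least $\alpha$, and the orthogonal component has squared norm at most $\alpha\varepsilon$. The claim follows from (iii). □

When $\alpha$ is bounded below and $n=O(\gamma^{-1/2})$, the cost is $O(\gamma^{-1/2}\log(1/\varepsilon))$. This is a quadratic improvement over the relaxation time, obtained from a single classical state and without an annealing schedule.

### 3.3 Some limitations

In the next two examples an algorithm sees the chain only through coherent steps.

*Example 3.4.* The order $t_c$ cannot be improved in general. Let $\mathcal S$ be the complete binary tree of depth $m$, let $o$ be its root, and let $a$ be a hidden leaf. From $v\ne a$ the chain moves toward $a$ with probability $1/2$. From any vertex it moves to each neighbor farther from $a$ with probability $1/32$. Otherwise it holds. This chain is reversible, with $\pi(v)\propto16^{-\operatorname{dist}(v,a)}$.

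The function $u(v):=2^{\operatorname{dist}(v,a)}-1$ satisfies $Pu\le\frac{13}{16}u+\frac1{32}$. Hence
$$\mathbb P_v(X_n\ne a)\le(13/16)^n4^m+1/6 .$$
It follows that $\pi(a)\ge5/6$, and that $t_c=O(m)$ for two copies run independently until they meet.

The transition probabilities at $v$ are determined by comparing $a$ with the two ends and the middle of the interval of leaves below $v$. So every coherent step can be simulated with $O(1)$ comparisons. Measuring a state of fidelity $0.99$ returns $a$ with probability at least $5/6-1/10>2/3$. Since quantum search in an ordered list of $2^m$ items needs $\Omega(m)$ comparisons [16], $\Omega(m)$ steps are necessary. □

*Example 3.5.* For nonreversible chains, access to $P$ and to a coupling for $P$ is not enough. Let $f$ be an injective map from $\{0,1\}^m$ to a large set of labels. The states are the strings of length at most $m$ and the labels in the image of $f$. A shorter string receives a random further bit, and a string $s$ of length $m$ moves to $f(s)$. A label moves to the empty string with probability $1/(Mm)$, and otherwise holds. Here $M$ is a large constant.

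Using the same bits and coins in both copies gives $t_c=O(m)$. The coherent steps for $P$ and for the conditional kernels of this coupling cost $O(1)$ queries to $f$. The law $\pi$ puts mass at least $1-2/M$ uniformly on the image of $f$. But preparing the uniform superposition over that image to small constant error takes $\Omega(2^{m/2})$ queries when the label set is large enough, even if arbitrary garbage is allowed [18]. □

## 4 Stochastically monotone case

We return to the setting of Section 1.3, and put $t_{\rm mix}:=\min\{n:\mathrm{tv}(n)\le1/4\}$.

**Theorem 4.1.** *Suppose that $\tilde P$ is stochastically monotone on a partially ordered set with minimum $\hat0$ and maximum $\hat1$, and use an order-preserving coupling.*

(a) *Algorithm 1.3 uses $3n$ steps, and an accepted output is exactly $|\pi\rangle$. The acceptance probability is*
$$a_n=\frac{\tilde P^n(\hat1,\hat0)}{\pi(\hat0)}=\min_x\frac{P^n(\hat0,x)}{\pi(x)} .$$

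(b) *If $a_n>0$, then $|\pi\rangle$ can be prepared exactly in an expected $O(n/\sqrt{a_n})$ steps.*

(c) *If $P$ is reversible, then trying $n=1,2,4,\dots$ until acceptance prepares $|\pi\rangle$ exactly in an expected $O(t_{\rm mix})$ steps. No knowledge of $t_{\rm mix}$ is needed.*

*Proof.* As in Theorem 3.1, $W=(Y_1,\dots,Y_n)$ is a record. Since $Y_0=\hat1$, we have $X_i\le Y_i$ for all $i$. So every path $w$ that ends at $\hat0$ satisfies $\mathbb P(X_n=\hat0\mid W=w)=1$. By Theorem 2.1(c), each such outcome leaves exactly $|\pi\rangle$, and together these outcomes have probability $\tilde P^n(\hat1,\hat0)/\pi(\hat0)$. Whether the rest of $W$ is measured or discarded does not affect the state of $X_0$.

By monotonicity, $P^n(\hat0,x)/\pi(x)=\tilde P^n(x,\hat0)/\pi(\hat0)$ is smallest at $x=\hat1$. This proves (a), and (b) follows from fact (iii) of Section 3.2.

For (c) let $t=2t_{\rm mix}$, so that any two rows of $P^t$ are within $1/4$ in total variation. Reversibility and the Cauchy–Schwarz inequality give the classical estimate
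$$a_{2t}=\sum_u\frac{P^t(\hat0,u)\,P^t(\hat1,u)}{\pi(u)}\ge\Big(\sum_u\min\{P^t(\hat0,u),P^t(\hat1,u)\}\Big)^2\ge\frac9{16}.$$
The sequence $a_n$ is nondecreasing, since $P^n(\hat0,\cdot)\ge a\pi$ implies $P^{n+1}(\hat0,\cdot)\ge a\pi$. So once $n\ge4t_{\rm mix}$, each trial fails with probability at most $7/16$, while the next trial costs twice as much. The expected total cost is therefore $O(t_{\rm mix})$. □

The value $a_n$ is the acceptance probability of Fill's classical algorithm. No rejection rule applied to a draw from $P^n(\hat0,\cdot)$ can accept more often and still return the law $\pi$. Thus coherence costs nothing in acceptance probability.

## 5 Spin systems

### 5.1 Local circuits

Let $\pi$ be a nearest-neighbor Gibbs measure on a graph with $N$ sites and a fixed finite set of spins. Let $\mathcal S$ be its support, and suppose that one configuration $o\in\mathcal S$ is known. For a nonempty block $B$ of sites, the heat-bath update resamples $B$ from the conditional law $\pi_B(\cdot\mid x)$. This update is reversible, and it depends on $x$ only through the outer boundary $\partial B$. Write $B^+:=B\cup\partial B$.

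Fix a sequence of blocks $B(1),\dots,B(n)$. At time $i$ let both copies update $B(i)$, using a coupling that depends only on their two boundary conditions. We can then store a path compactly: each site has one wire for its initial spin, and one more for each update that contains it. The register $X_i$ is a fixed selection of these wires, and likewise for $Y_i$.

In Steps 1–3, the operation with index $i$ now acts on one wire at each site of $B(i)$, and its controls are $O(|B(i)^+|)$ wires at sites of $B(i)^+$. We call such an operation a *local gate*. The vectors $\Psi_z$ and $\Phi_w$ are unchanged apart from this relabeling of paths. So the proofs of (3.1) and Theorem 4.1(a) apply, with the product of the $n$ updates in place of $\tilde P^n$.

**Corollary 5.1.** *Let $\pi$ be a strictly positive, attractive nearest-neighbor Gibbs measure on $\{-1,+1\}^N$, on a graph of bounded degree. Let $t_{\rm mix}$ be the mixing time of its single-site heat-bath dynamics $P$. Then $|\pi\rangle$ can be prepared exactly with an expected $O(N+t_{\rm mix})$ local gates and single-spin measurements.*

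*Proof.* Choose the $n$ sites classically, independently and uniformly, and run Algorithm 1.3 with the monotone coupling at each site. An accepted output is exact for every choice of sites. The acceptance probability, averaged over this choice, is $P^n(\hat1,\hat0)/\pi(\hat0)$. Now try $n=N,2N,4N,\dots$ and argue as in Theorem 4.1(c). □

Without monotonicity we use a contraction condition of Dobrushin–Shlosman type. Write $|x-y|_B$ for the number of sites of $B$ at which $x$ and $y$ differ, and $|x-y|$ for the total number. Let $\omega_B(x,y)$ be the least expected number of disagreements in a coupling of $\pi_B(\cdot\mid x)$ and $\pi_B(\cdot\mid y)$.

**Theorem 5.2.** *Let $B_1,\dots,B_m$ be blocks such that each $B_j^+$ has at most $b$ sites and meets at most $b$ of the sets $B_1^+,\dots,B_m^+$. Suppose that for some $\kappa>0$,*
$$\sum_{j=1}^m\big[\,|x-y|_{B_j}-\omega_{B_j}(x,y)\,\big]\ge\kappa\,|x-y|\qquad\text{for all }x,y\in\mathcal S.\tag{5.1}$$
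*Then there is a random unitary circuit of local gates, of depth $O(\log(N/\varepsilon))$, which starts from a product state and leaves $N$ output wires with average fidelity at least $1-\varepsilon$. The circuit can be sampled in polynomial time, and the constant depends only on $b$ and $\kappa$. In particular, some fixed circuit of this depth has fidelity at least $1-\varepsilon$.*

*Proof.* Choose $n=\lceil(m/\kappa)\log(4N/\varepsilon)\rceil$ blocks independently and uniformly, and use couplings that attain $\omega_B$. Carry out Step 0 classically with the same sequence of blocks.

By (5.1), each update contracts the expected number of disagreements by the factor $1-\kappa/m$. So the meeting probability $p$, which depends on the sequence, satisfies $\mathbb Ep\ge1-\varepsilon/4$. By (3.1) the average fidelity is at least
$$\mathbb Ep^2\ge(\mathbb Ep)^2\ge1-\varepsilon/2 .$$

Call $i_1<\dots<i_r$ a *chain of length $r$* if consecutive sets $B(i_j)^+$ and $B(i_{j+1})^+$ intersect. Gates belonging to disjoint sets $B(i)^+$ act on disjoint wires. So each of Steps 1–3 can be scheduled in as many layers as the length of the longest chain. For $r\ge2enb/m$, a chain of length $r$ exists with probability at most
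$$\binom nr\Big(\frac bm\Big)^{r-1}\le m\Big(\frac{enb}{mr}\Big)^r\le m\,2^{-r}.$$
Since $m\le bN$, this is at most $\varepsilon/2$ for some $r=O(\log(N/\varepsilon))$. On that exceptional event use the empty circuit. The depth is then always at most $3r$, and the average fidelity is at least $1-\varepsilon$. □

### 5.2 Examples

*Example 5.3.* Consider uniform proper $q$-colorings of a graph of maximum degree $\Delta$, with single-site blocks. Each disagreeing neighbor of $v$ contributes at most $1/(q-\Delta)$ to $\omega_{\{v\}}$. So (5.1) holds with $\kappa=1-\Delta/(q-\Delta)$ whenever $q>2\Delta$.

Next let $\pi$ be strictly positive on a box in $\mathbb Z^d$, and assume strong spatial mixing. This means that changing one spin at $u\notin B$ changes the law of $\pi_B$ on any $\Lambda\subseteq B$ by at most $c_1|\Lambda|e^{-c_2\operatorname{dist}(u,\Lambda)}$ in total variation. Following [9], take as blocks the nonempty intersections of the box with the translates of a cube of side $L$.

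For a single disagreement at $u\in\partial B$, couple the spins beyond distance $c_3\log L$ from $u$ first. For large $c_3$ this gives $\omega_B=O(\log^dL)$. Each site lies in $L^d$ blocks and on the boundary of at most $2dL^{d-1}$. So by the triangle inequality, (5.1) holds for a large constant $L$. This includes the ferromagnetic Ising model at every temperature above the critical one [7].

In both cases Theorem 5.2 uses $O(N\log(N/\varepsilon))$ gates, whereas the bound (1.1) for single-site dynamics is at least quadratic in $N$. The adiabatic method of [13] gives polylogarithmic depth on lattices, under a uniform gap assumption along a path of Hamiltonians. □

*Example 5.4.* Logarithmic depth is necessary already for the zero-field Ising model on a path, with nearest-neighbor correlation $\sigma\in(0,1)$. A bound of this type for matrix product states is due to [19]. We give a direct argument that allows arbitrary ancillas.

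Consider a circuit of depth $r$ on a product state, with gates of range at most $s$. Its measured output spins at spacing $L=2rs+1$ are independent. Under $\pi$ these $M\ge N/L$ spins form a Markov chain with kernel $K(u,v)=(1+\eta uv)/2$, where $\eta=\sigma^L$. Measurement cannot decrease fidelity, so the fidelity is at most $\big(\sum\sqrt{\mu\nu}\big)^2$, where $\mu$ and $\nu$ are the two laws of these spins.

For each $u$, the matrix $\big[\sqrt{K(u,v)K(v,w)}\big]_{v,w}$ has Hilbert–Schmidt norm $1$ and determinant $\frac12\eta\sqrt{1-\eta^2}$. Its squared operator norm is therefore at most $1-\frac14\eta^2(1-\sigma^2)$. Summing out the spins two at a time from the right end bounds the fidelity by
$$\Big(1-\tfrac14\sigma^{2L}(1-\sigma^2)\Big)^{\lfloor(M-1)/2\rfloor}.$$
For fixed $s$ and $\sigma$, fidelity $1/2$ thus requires $r=\Omega(\log N)$. □
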